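\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Li}{\mathcal{L}}

\title{The Exact Price of Alternation:\\ \Large A Memory Hierarchy for Historical Methods in Nonlinear Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A historical method forms its next iterate as a fixed linear combination of its last $S$ iterates and its last $T$ gradients. We determine the best linear rate that such methods can guarantee when the $n\ge2$ players of a nonlinear game update in turn. For strongly monotone and co-coercive games with condition number $\kappa$, and with $m=\min\{S,T\}$, the optimal complexity is $\Theta(\kappa^{1+1/(2m)})$ if all players use the same rule. If each player may use a different rule, it is
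\[
\Theta\big(\kappa^{1+1/(2E)}\big),\qquad E=\left\lfloor\frac{nm-1}{n-1}\right\rfloor .
\]
Simultaneous Gradient Descent has complexity $O(\kappa)$. Thus alternation is polynomially slower at every fixed memory, each further unit of memory lowers the exponent, and players can pool their memory without communicating. We also obtain matching bounds for Lipschitz games and for block-coordinate min-max optimization. The lower bounds use explicit nonlinear games with exponentially growing orbits. The upper bounds use a frequency-domain criterion that examines each time scale from the viewpoint of a different player.
\end{abstract}

\section{Introduction}

Gradient dynamics in games can be run simultaneously, with all players responding to the same profile, or in alternation, with each player responding to the latest moves of the others. In bilinear and quadratic min-max problems alternation is known to help, sometimes by a full factor of the condition number \cite{GidelNM,ZhangYu,ZWLG}. Much less is known for nonlinear games.

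Anagnostides and Panageas \cite{AP} studied ``historical'' methods through their transfer functions. In the general form that we consider, a player who observes gradients $g_k$ updates by
\begin{equation}\label{eq:rule}
x_{k+1}=\sum_{j=0}^{S-1}b_jx_{k-j}-\sum_{j=0}^{T-1}a_jg_{k-j},\qquad \sum_jb_j=1 .
\end{equation}
This class contains Gradient Descent (GD), Optimistic Gradient Descent (OGD), and positive and negative momentum. For simultaneous updates, \cite{AP} treats strongly monotone and co-coercive operators. For alternating updates it treats OGD on bilinear games, finds a larger region of stability, and leaves nonlinear games as an open direction. We take up that direction for the whole class \eqref{eq:rule}:

\begin{quote}
\emph{How fast can historical methods converge in nonlinear games when the players take turns, and how does the answer depend on their memory?}
\end{quote}

\paragraph{Our Contributions.}
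A method with worst-case linear rate $\rho$ has \emph{complexity} $1/(1-\rho)$. The \emph{optimal complexity} is the infimum over all coefficients in \eqref{eq:rule}. We distinguish a \emph{common rule}, shared by all players, from \emph{individual rules}. Under the assumptions of \cite{AP} we answer the question for all values of the parameters.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and $S,T\ge1$. Let $m=\min\{S,T\}$ and $E=\lfloor(nm-1)/(n-1)\rfloor$. On strongly monotone and co-coercive $n$-player games with condition number $\kappa\to\infty$, the optimal complexity of alternating historical methods is
\[
\Theta\big(\kappa^{1+\frac1{2m}}\big)\ \text{ for a common rule},\qquad
\Theta\big(\kappa^{1+\frac1{2E}}\big)\ \text{ for individual rules}.
\]
\end{theorem}

The theorem has three consequences; see Table~\ref{tab}. First, no alternating method of fixed memory matches simultaneous GD. Second, past gradients alone do not help. For $S=1$, which is the main class of \cite{AP}, the exponent is $3/2$ for every horizon $T$. Third, as soon as $m\ge n$, it is polynomially suboptimal for the players to use the same rule. Two players with memory $m$ and suitably different rules are as fast as two players with a common rule of memory $2m-1$.

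Without co-coercivity, one additional past gradient recovers the same exponents.

\begin{theorem}\label{thm:lip}
On strongly monotone and Lipschitz $n$-player games, both conclusions of Theorem~\ref{thm:main} hold whenever $T>S$. If $T=S$, the optimal complexity of a common rule is $\Theta(\kappa^{1+1/(2S-1)})$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\toprule
Games & Rules & $m=1$ & $m=2$ & $m=3$ & $m=4$\\
\midrule
Co-coercive & common, any $n$ & $3/2$ & $5/4$ & $7/6$ & $9/8$\\
Co-coercive & individual, $n=3$ & $3/2$ & $5/4$ & $9/8$ & $11/10$\\
Co-coercive & individual, $n=2$ & $3/2$ & $7/6$ & $11/10$ & $15/14$\\
Lipschitz, $T=S$ & common, any $n$ & $2$ & $4/3$ & $6/5$ & $8/7$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents of $\kappa$ under alternation. Simultaneous GD attains exponent $1$ on co-coercive games, and simultaneous OGD attains it on Lipschitz games.}
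\label{tab}
\end{table}

The common-rule exponents of Theorem~\ref{thm:lip} are also exact for block-coordinate min-max optimization (Corollary~\ref{cor:minmax}). For two players the hierarchy cannot be detected by spectral analysis. Alternating OGD has complexity $O(\kappa)$ on quadratic games, but $\Omega(\kappa^2)$ on nonlinear ones (Proposition~\ref{prop:ogd}).

Our constants depend on $n$, $S$ and $T$. The results concern time-invariant rules, which are the rules that have a transfer function. This restriction matters: players who all pause in every second round can simulate simultaneous play at twice the cost. For Lipschitz games we leave open the exact exponent when $T<S$, and for individual rules when $T=S$.

\paragraph{Technical Overview.}
Normalize $L=1$, and let $G=-1/K$, where $K$ is the transfer function of a player's rule. The real part of $G$ at frequency $\omega$ measures how much the player damps oscillations of that frequency. We construct games in which the restoring force always acts on the player who is waiting for her turn. These games force all players but one to supply damping of order $\omega$ at every low frequency $\omega$. On the other hand, a method of complexity $\Lambda\kappa$ can supply such damping only within a factor $O(\Lambda)$ of a pole of $G$, and it has at most $m-1$ useful poles. Counting poles gives the lower bounds.

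The optimal methods pull each iterate toward exponential moving averages of its own past, taken at geometrically spaced time scales. To analyze them we apply monotonicity along $n$ trajectories, namely the profiles seen by each of the players. Along the trajectory of player $\ell$, her own gradient is exact and only the other gradients are stale. Frequency-dependent multipliers let us use her trajectory on the time scales that she does not damp. This is how memory is pooled.

\paragraph{An illustrative example.}
GD with step size $\eta\le1$ has $G(z)=(z-1)/\eta$, which is purely imaginary at $z=1+\I\omega$. Lemma~\ref{lem:game} then gives a co-coercive game on which alternating GD diverges, provided some $\omega$ satisfies $\mu/c_0\le\omega\le c_0\eta^2$. Hence convergence requires $\eta=O(\sqrt\mu)$. On the game $F(x)=\mu x$ the complexity is then $1/(\eta\mu)=\Omega(\kappa^{3/2})$.

\paragraph{Related Work.}
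Four lines of research are closest to ours.

\paragraph{Alternation in Zero-Sum Games.}
Bilinear games are analyzed in \cite{GidelNM,ZhangYu,AP}, and constrained matrix games in \cite{Nan}. For strongly convex-strongly concave objectives, alternating gradient descent-ascent has local complexity $O(\kappa)$ \cite{ZWLG}. Lee, Cho and Yun \cite{LCY} prove a global bound of $O(\kappa^{3/2})$, and $O(\kappa)$ for a variant with extrapolation. They also conjecture that non-quadratic objectives are harder than quadratic ones for the plain method. These works concern specific methods and two-block zero-sum problems. Our hard instances are general-sum, or zero-sum with four blocks.

\paragraph{Cyclic Methods for Variational Inequalities.}
Chow, Wu and Yin \cite{CWY} analyze cyclic updates for co-coercive operators. Song and Diakonikolas \cite{SD} handle monotone Lipschitz operators; see also \cite{WCD}. The method of \cite{SD} additionally evaluates all blocks at a common point, so it is not of the form studied here.

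\paragraph{Lower Bounds for Stationary Methods.}
Lower bounds for linear iterations of fixed memory are usually derived from quadratic instances \cite{ASS,Azizian,Ibrahim,GPD}. The idea of defeating a method with a rotationally symmetric orbit on a non-quadratic instance appears in the work of Goujaud, Taylor and Dieuleveut on the heavy-ball method \cite{GTD}.

\paragraph{Multipliers and Moving Averages.}
Control-theoretic analyses of first-order methods were developed in \cite{LRP,HL}, and for games in \cite{ZBLG,AP}. We use symmetric multipliers of Zames--Falb type \cite{ZF}, exponential weighting \cite{BLR}, and the homotopy argument of Megretski and Rantzer \cite{MR}. A single moving average appears in \cite{Malitsky,ZXSL}, and regularizers of geometrically increasing strength in \cite{AZ}. The geometric spacing of our poles echoes Newman's rational approximation of $|x|$ \cite{Newman}.

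\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\I$ for the imaginary unit. Player $i$ chooses $x^i\in\R^{d_i}$ and has cost $f_i$. The operator of the game is $F=(F_1,\dots,F_n)$, where $F_i=\nabla_{x^i}f_i$.

\begin{definition}[Classes of games]
Let $0<\mu\le L$ and $\kappa=L/\mu$. For points $x,x'$ write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$. The class $\Li(\mu,L)$ consists of the games, in any dimensions, for which
\[
\langle\Delta F,\Delta x\rangle\ge\mu|\Delta x|^2\quad\text{and}\quad|\Delta F|\le L|\Delta x|\qquad\text{for all }x,x'.
\]
The subclass $\Co(\mu,L)$ consists of those that are also co-coercive: $\langle\Delta F,\Delta x\rangle\ge|\Delta F|^2/L$.
\end{definition}

Such a game has a unique equilibrium $x^*$, the zero of $F$. After scaling and translating we may assume that $L=1$, $\mu=1/\kappa$ and $x^*=0$. We then write $\Co$ and $\Li$. On $\Co$, simultaneous GD satisfies $|x-F(x)|^2\le(1-\mu)|x|^2$. On $\Li$, simultaneous OGD has complexity $O(\kappa)$ \cite{GidelVI,Azizian}.

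\paragraph{Alternating Dynamics.}
In round $k$, player $i$ faces the profile
\[
y_k^{(i)}=(x^1_{k+1},\dots,x^{i-1}_{k+1},x^i_k,\dots,x^n_k)
\]
and observes $g^i_k=F_i(y_k^{(i)})$. She then applies \eqref{eq:rule} to her own iterates and gradients. Her coefficients are real numbers and may depend on $\mu$ and $L$. Let $D=\max\{S,T\}$. A \emph{trajectory} is a sequence that obeys these updates after arbitrary initial profiles $x_0,\dots,x_{D-1}$.

\begin{definition}[Rate and complexity]
The rate $\rho$ of a method on a class is the supremum of $\limsup_k|x_k-x^*|^{1/k}$ over all games in the class and all trajectories. Its complexity is $1/(1-\rho)$ if $\rho<1$, and $\infty$ otherwise.
\end{definition}

The letters $c,C$ denote positive constants that depend only on $n,S,T$. We always assume that $\kappa$ exceeds such a constant.

\paragraph{Transfer Functions.}
To the rule of player $i$ we associate
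\[
A_i(z)=z^D-\sum_{j<S}b^i_jz^{D-1-j},\qquad B_i(z)=\sum_{j<T}a^i_jz^{D-1-j},\qquad G_i=\frac{A_i}{B_i}.
\]
Thus $A_i(1)=0$, and the controller of \cite{AP} is $K_i=-1/G_i$. Throughout, $s=z-1$ and $t=|s|$.

In the lower bounds each strategy space is $\R^2=\C$, and gradients are written as complex numbers. A \emph{mode} at $z$ is a nonzero trajectory of the form $x_k=z^kx_0$. If $x^i_k=z^kx^i_0$ and $g^i_k=z^kg^i_0$, then the rule of player $i$ holds whenever
\begin{equation}\label{eq:mode}
A_i(z)x_0^i+B_i(z)g_0^i=0 .
\end{equation}

\subsection{Tools from Nonlinear Control Theory}\label{sec:tools}

Let $0<\varepsilon\le1/4$ and $\rho^2=1-2\varepsilon$. For a sequence $y$ put $\hat y(z)=\sum_ky_kz^{-k}$. We write $\oint$ for the average over the circle $|z|=\rho$, so that Parseval's identity reads
\[
\|y\|^2:=\sum_k\rho^{-2k}|y_k|^2=\oint|\hat y|^2 .
\]
On this circle, for real $q$,
\begin{equation}\label{eq:circle}
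\Re s=-\varepsilon-\frac{t^2}2,\qquad |s+q|^2=(1-q)t^2+q(q-2\varepsilon).
\end{equation}
A \emph{multiplier} is a finite nonnegative combination of the constant $1$ and the functions $|s/(s+q)|^2$ with $2\varepsilon<q<1$. We set $\chi=1$ when working with $\Co$, and $\chi=0$ when working with $\Li$.

\begin{lemma}\label{lem:mult}
Let $\|y\|<\infty$ and $f_k=F(y_k)$. For every multiplier $M$,
\[
\oint M\,\Re\langle\hat f,\hat y\rangle\ \ge\ \frac12\oint M\big(\mu|\hat y|^2+\chi|\hat f|^2\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:mult}.

\section{Analysis of Alternating Methods}

We first construct the hard games and apply them to OGD. We then prove the lower bounds, the stability criterion, and the upper bounds.

\subsection{Games with Divergent Orbits}

The next lemma shows that a strongly monotone game can look like a pure rotation, or even like a repulsion, to each player at the moments when she moves.

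\begin{lemma}\label{lem:game}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\mu/c_0\le\omega\le c_0$, and let $\lambda_1,\lambda_2\in\C$ satisfy $\Re\lambda_j\ge-c_0\omega$. Suppose that either
\begin{enumerate}
\item[(i)] $|\lambda_1|^2,|\lambda_2|^2\le c_0\omega$, or
\item[(ii)] $\lambda_1=\lambda_2$ and $|\lambda_1|\le c_0$.
\end{enumerate}
Then there are a two-player game on $\C\times\C$ and a nonzero sequence $x_k=(1+\I\omega)^kx_0$ along which $g^j_k=\lambda_jx^j_k$ for $j=1,2$. The game lies in $\Co$ in case (i), and in $\Li$ in case (ii).
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. For $(u,v)\in\C^2$ we use the unitary coordinates $p=(u+v)/\sqrt2$ and $w=(u-v)/\sqrt2$. Let
\[
\Psi_0(p,w)=\frac{\Im(w^2\bar p^2)}{|p|^2+|w|^2},\qquad\Psi_0(0,0)=0 .
\]
This function is homogeneous of degree two and smooth away from the origin. Hence its gradient is $\ell_0$-Lipschitz for some absolute $\ell_0\ge1$. Put
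\[
\theta=\frac1{32\ell_0},\qquad h=\frac\omega4,\qquad\Psi(u,v)=\theta h^2\,\Psi_0(p,w/h).
\]
We have $\Psi(u,v)=\Psi(v,u)$ and $\Psi(\zeta x)=|\zeta|^2\Psi(x)$ for $\zeta\in\C$. The second identity gives $\nabla\Psi(\zeta x)=\zeta\nabla\Psi(x)$.

\emph{The orbit.} Let $\xi=\sqrt{1+\I\omega}=1+\I\omega/2+O(\omega^2)$ and $P=\nabla_u\Psi(1,\xi)=\nabla_v\Psi(\xi,1)$. Define
\[
F_1=\frac u{16}+\sigma_1v+\nabla_u\Psi,\qquad F_2=\frac v{16}+\sigma_2u+\nabla_v\Psi,\qquad \sigma_j=\frac{\lambda_j-\frac1{16}-P}{\xi}.
\]
These are the gradients of the costs $|u|^2/32+\Re(\sigma_1\bar uv)+\Psi$ and $|v|^2/32+\Re(\sigma_2\bar vu)+\Psi$. By construction, $F_1(1,\xi)=\lambda_1$ and $F_2(\xi,1)=\lambda_2$. Take $x_k=(\xi^{2k},\xi^{2k+1})$. The first player faces $\xi^{2k}(1,\xi)$ and the second faces $\xi^{2k+1}(\xi,1)$. By homogeneity, $g^j_k=\lambda_jx^j_k$.

\emph{The linear part.} At $(u,v)=(1,\xi)$ we have $(p,w/h)=\sqrt2\,(1,-\I)+O(\omega)$. Since $\Psi_0(1,w_1+\I w_2)=2w_1w_2/(1+w_1^2+w_2^2)$, we have $\nabla_w\Psi_0(1,-\I)=-1$. Therefore
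\[
P=\frac{\theta}{\sqrt2}\big(h^2\nabla_p\Psi_0+h\nabla_w\Psi_0\big)(p,w/h)=-\frac{\theta\omega}4+O(\omega^2).
\]
In the coordinates $(p,w)$, the linear map $F-\nabla\Psi$ sends $(p,w)$ to $\big(\alpha p-\delta w,\ \delta p+(\frac18-\alpha)w\big)$, where
\[
\alpha=\frac{(\lambda_1+\lambda_2)/2-P}{\xi}+\frac{1-\xi^{-1}}{16},\qquad\delta=\frac{\lambda_1-\lambda_2}{2\xi}.
\]
In both cases $|\lambda_j|\le c_0$. Also $\Re(1-\xi^{-1})=O(\omega^2)$. It follows that
\[
\Re\alpha\ge\frac{\theta\omega}4-O(c_0\omega),\qquad|\alpha|\le\max_j|\lambda_j|+O(\omega),\qquad|\delta|^2\le c_0\omega .
\]

\emph{Membership in the class.} Now let $(p,w)$ be the coordinates of the difference $\Delta x$ of two points. The scaling in the definition of $\Psi$ gives
\[
\langle\Delta\nabla\Psi,\Delta x\rangle\ge-\frac{h^2|p|^2+|w|^2}{32},\qquad|\Delta\nabla\Psi|\le\frac{h|p|+|w|}{32}.
\]
We bound the cross terms by $2|\delta||p||w|\le64|\delta|^2|p|^2+|w|^2/64$. For small enough $c_0$ this yields
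\[
\langle\Delta F,\Delta x\rangle\ge\frac{\theta\omega}8|p|^2+\frac{|w|^2}{16},\qquad|\Delta F|\le X|p|+\frac{|w|}6,\qquad X:=|\alpha|+|\delta|+h .
\]
Since $\mu\le c_0\omega$ and $X=O(c_0)$, the game lies in $\Li$. In case (i) we have $X^2=O(c_0\omega)$, and so
\[
|\Delta F|^2\le2X^2|p|^2+\frac{|w|^2}{18}\le\langle\Delta F,\Delta x\rangle .\qedhere
\]
\end{proof}

By \eqref{eq:mode}, if the numbers $\lambda_j=-G_j(1+\I\omega)$ satisfy these hypotheses, the method has a divergent mode. The same holds for any two of $n$ players: give every other player the operator $\mu x^i$ and keep her at zero.

\begin{remark}
The games can be made $C^\infty$, and quadratic near the equilibrium. Multiply $\Psi_0$ by a smooth radial cutoff that vanishes near the origin and equals one outside the unit ball. This changes $\ell_0$ but not the computation along the orbit, where $|p|>1$.
\end{remark}

\subsection{Warm-up: Alternating Optimistic Gradient Descent}

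OGD is the rule $x_{k+1}=x_k-2\eta g_k+\eta g_{k-1}$, for which $G(z)=z(z-1)/(\eta(2z-1))$.

\begin{proposition}\label{prop:ogd}
Consider two players who run alternating OGD with step size $\eta>0$.
\begin{enumerate}
\item[(a)] If $\eta$ is a small absolute constant, the complexity on the quadratic games in $\Li$ is $O(\kappa)$.
\item[(b)] For every $\eta$, the complexity on $\Li$ is at least $c_0^2\kappa^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:quad}. For (b), suppose first that $\eta>1$. The game $F(x)=x$ has characteristic polynomial $z^2+(2\eta-1)z-\eta$, which has a root below $-1$.

If $\mu/c_0^2\le\eta\le1$, take $\omega=c_0\eta$. Then $|G(1+\I\omega)|\le c_0$ and
\[
\Re G(1+\I\omega)=\frac{\omega^2}{\eta(1+4\omega^2)}\le c_0\omega .
\]
So Lemma~\ref{lem:game}(ii) gives a divergent mode.

If $\eta<\mu/c_0^2$, take $F(x)=\mu x$. The polynomial $z^2+(2\eta\mu-1)z-\eta\mu$ is negative at $z=1-\eta\mu$. Hence the complexity is at least $1/(\eta\mu)\ge c_0^2\kappa^2$.
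\end{proof}

\subsection{Lower Bounds for Historical Methods}\label{sec:lower}

Let $\Lambda\ge1$ and $\varepsilon=\mu/\Lambda$. In this subsection we suppose that the method has rate less than $1-\varepsilon$ on $\Co$. We use this only to exclude modes with $|z|\ge1-\varepsilon$. For instance, the games $F(x)=\lambda x$ show that
\begin{equation}\label{eq:stable}
A_i(z)+\lambda B_i(z)\ne0\qquad\text{for }|z|\ge1-\varepsilon\text{ and }\lambda\in[\mu,1].
\end{equation}
In particular $B_i(1)\ne0$ and $G_i(1)=0$.

\begin{lemma}[Growth]\label{lem:growth}
If $\varepsilon\le t\le1/(40\Lambda)$, then $B_i(1+t)\neq0$ and $|G_i(1+t)|\le20\Lambda t$.
\end{lemma}

\begin{proof}
Take two players $i<j$. Consider the linear game $F_i=u/2+\sigma_1v$, $F_j=v/2+\sigma_2u$ with $|\sigma_1|=|\sigma_2|\le\frac12-\mu$, which lies in $\Co$. By \eqref{eq:mode} it has a mode at $z$ if
\[
(A_i+B_i/2)(A_j+B_j/2)=\sigma_1\sigma_2\,zB_iB_j .
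\]
The product $\sigma_1\sigma_2$ ranges over the disc of radius $(\frac12-\mu)^2$. Put
\[
\varphi_i=\frac{(\frac12-\mu)B_i}{A_i+B_i/2},\qquad\varphi=(1-\varepsilon)\varphi_i\varphi_j .
\]
The absence of modes means that $\varphi$ is analytic and $|\varphi|<1$ on $|z|\ge1-\varepsilon$. Moreover, $\varphi(1)=(1-\varepsilon)(1-2\mu)^2\ge1-5\mu$.

The function $\psi=(1-\varphi)/(1+\varphi)$ has positive real part on the half-plane $\Re z>1-\varepsilon$, and it is real on the real axis. Harnack's inequality gives $\psi(1+t)\le\psi(1)(t+\varepsilon)/\varepsilon$ for $t\ge0$. Hence
\[
1-\varphi(1+t)\le2\psi(1+t)\le10(\Lambda t+\mu)\le\tfrac12\qquad\text{for }0\le t\le1/(40\Lambda).
\]
By \eqref{eq:stable}, $|\varphi_i|<1$ and $|\varphi_j|<1$ at real points $z\ge1$. Both functions are positive at $z=1$, and neither vanishes on the interval above. Thus both take values in $[1-10(\Lambda t+\mu),1)$ there. Since $G_i+\mu=(\frac12-\mu)(1/\varphi_i-1)$, we get $0<G_i+\mu\le10(\Lambda t+\mu)$, and likewise for $j$. Finally, $\mu\le\Lambda t$ when $t\ge\varepsilon$.
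\end{proof}

\begin{lemma}[Few slow poles]\label{lem:count}
There is $c_1>0$ such that each $B_i$ has at most $m-1$ roots in the disc $|z-1|\le c_1/\Lambda$.
\end{lemma}

\begin{proof}
Let $R=c_1/\Lambda$ with $c_1\le1/80$. For large $\kappa$ we have $R\ge\varepsilon$. The polynomial $B_i$ has at most $T-1$ nonzero roots, so it suffices to exclude $S$ roots in the disc.

By \eqref{eq:stable}, the monic polynomials $A_i+B_i$ and $A_i+B_i/2$ have all their roots in the unit disc. Hence $|B_i|\le4^{D+1}$ on $|z|=3$. Suppose that $B_i$ has $S$ roots with $|z-1|\le R$. Dividing them out and applying the maximum principle gives
\[
|B_i(1+t)|\le4^{D+1}(3R)^S\qquad\text{for }t\in[R,2R].
\]
On the other hand, $A_i$ is $z^{D-S}$ times a monic polynomial of degree $S$. By Chebyshev's bound for monic polynomials, $|A_i(1+t)|\ge(R/4)^S$ for some $t\in[R,2R]$. Lemma~\ref{lem:growth} now gives $12^{-S}4^{-D-1}\le|G_i(1+t)|\le40c_1$. This is false for small $c_1$.
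\end{proof}

The next lemma shows that damping at a given frequency requires a pole of $G_i$ at a nearby scale. For $\gamma\ge4$ let
\[
U(\omega)=\{z:\ \omega/(4\gamma)<|z-1|<4\gamma\omega\}.
\]

\begin{lemma}[Damping requires a pole]\label{lem:flat}
There are $C_1\ge4$ and $C_2$ such that the following holds with $\gamma=C_1\Lambda$. Let $\omega\ge2C_1\mu$, and suppose that either
\begin{enumerate}
\item[(a)] $\gamma\omega\le1/(40\Lambda)$ and $B_i$ has no root in $U(\omega)$, or
\item[(b)] $\omega\le1/(40\Lambda)$, $\deg B_i=D-1$, and all roots of $B_i$ satisfy $|z-1|\le\omega/(4\gamma)$.
\end{enumerate}
Then $|G_i(1+\I\omega)|\le C_2\Lambda\omega$ and $|\Re G_i(1+\I\omega)|\le c_0\omega$.
\end{lemma}

\begin{proof}
Write $Q(s)=G_i(1+s)/s=\tilde A(s)/B_i(1+s)$, where $\tilde A$ is a polynomial of degree $D-1$. Call a radius $\varrho$ \emph{good} if $[\varrho/2,\varrho]\subseteq[\varepsilon,1/(40\Lambda)]$ and $B_i(1+s)$ has no root with $\varrho/4<|s|<4\varrho$.

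For a good radius, $|B_i(1+s)|$ varies by a factor of at most $5^D$ over $\varrho/2\le|s|\le\varrho$. By scaling and the equivalence of norms on polynomials of degree less than $D$,
\[
\max_{|s|=\varrho}|\tilde A|\le C\max_{[\varrho/2,\varrho]}|\tilde A| .
\]
Lemma~\ref{lem:growth} therefore gives $|Q|\le C\Lambda$ on the whole circle $|s|=\varrho$, with $C$ independent of $C_1$.

In case (a), the radii $\omega/\gamma$ and $\gamma\omega$ are good, and $Q$ has a Laurent series $\sum_lQ_ls^l$ between them. Cauchy's estimates give $|Q_l|\omega^l\le C\Lambda\gamma^{-|l|}$ for all $l\in\mathbb Z$. In case (b), the radius $\omega/\gamma$ is good, and $Q$ is analytic outside it, including at infinity. The same estimate holds, with $Q_l=0$ for $l>0$.

In both cases $Q_0$ is real, $|Q_0|\le C\Lambda$, and $|Q(\I\omega)-Q_0|\le4C\Lambda/\gamma=4C/C_1$. Since $G_i(1+\I\omega)=\I\omega Q(\I\omega)$, it suffices to take $C_1\ge4C/c_0$.
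\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:lip}]
Let $\omega_1=\max\{2C_1,1/c_0\}\mu$ and $\omega_j=(4\gamma)^{2(j-1)}\omega_1$. The annuli $U(\omega_j)$ are disjoint, and $\omega_j$ is a constant multiple of $\mu\Lambda^{2j-2}$.

\emph{Individual rules.} Take $\Lambda=c\kappa^{1/(2E)}$, and suppose that the rate on $\Co$ is less than $1-\mu/\Lambda$. Choosing $c$ small makes $\Lambda^2\omega_E$ as small as we wish. We may thus assume that, for all $j\le E$,
\[
\omega_j\le c_0,\qquad4\gamma\omega_j\le c_1/\Lambda,\qquad(C_2\Lambda\omega_j)^2\le c_0\omega_j .
\]
If two of the polynomials $B_i$ had no root in $U(\omega_j)$, then Lemmas~\ref{lem:flat}(a) and~\ref{lem:game}(i) would give a divergent mode. So each of the $E$ annuli contains roots of at least $n-1$ of these polynomials. Lemma~\ref{lem:count} gives $(n-1)E\le n(m-1)$. This contradicts
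\begin{equation}\label{eq:E}
E=\left\lfloor\frac{n(m-1)}{n-1}\right\rfloor+1 .
\end{equation}
Hence the complexity is at least $\Lambda\kappa=c\kappa^{1+1/(2E)}$.

\emph{A common rule.} Take $\Lambda=c\kappa^{1/(2m)}$. The same argument shows that the common polynomial $B$ has a root in each of $U(\omega_1),\dots,U(\omega_m)$. This contradicts Lemma~\ref{lem:count}. Both bounds also hold on $\Li$, since $\Co\subseteq\Li$.

\emph{A common rule on $\Li$ with $T=S$.} Take $\Lambda=c\kappa^{1/(2S-1)}$, so that $\Lambda\omega_S$ is as small as we wish. Suppose that the rate on $\Li$ is less than $1-\mu/\Lambda$. For $j<S$ we have $\gamma\omega_j\le\omega_S$, so Lemmas~\ref{lem:flat}(a) and~\ref{lem:game}(ii) force a root of $B$ in $U(\omega_j)$. Since $\deg B\le S-1$, the degree equals $S-1$ and these are all the roots. Lemma~\ref{lem:flat}(b) then applies at $\omega_S$, and Lemma~\ref{lem:game}(ii) gives a divergent mode. This is again a contradiction.
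\end{proof}

\subsection{A Stability Criterion for Alternating Dynamics}

We return to the circle $|z|=\rho$ of Section~\ref{sec:tools}. The criterion below has one multiplier for each player. The term $(M-M_i)^2$ pays for the staleness of player $i$'s gradient, and it does not involve her own multiplier $M_i$.

\begin{theorem}\label{thm:crit}
Suppose that, for each $i$, we have $a_0^i\ne0$, and that $B_i$ and $A_i+\mu B_i$ have no roots in $|z|\ge\rho$. Let $M_1,\dots,M_n$ be multipliers with sum $M\le4$. Let $R_i,V\ge0$ be continuous functions on $|z|=\rho$, and let $\pi_0\in(0,1]$. Assume that, on this circle and for every $i$,
\begin{gather}
\min\{\Re G_i,\Re(G_i/z)\}+\frac\mu2+\frac\chi4|G_i|^2\ \ge\ R_i-V,\label{eq:c1}\\
M\Big(\frac{R_i}2-V\Big)+t^2|G_i|^2-(M-M_i)^2-6n^2t^2\ \ge\ \pi_0 .\label{eq:c2}
\end{gather}
Then the alternating method has rate at most $\rho$, on $\Co$ if $\chi=1$ and on $\Li$ if $\chi=0$.
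\end{theorem}

\begin{proof}
For any sequence $x$ that vanishes at negative times, define $y^{(i)}$ and $g$ as in the dynamics. Define the \emph{residual} $d$ by
\begin{equation}\label{eq:res}
\hat d^i=z^{-1}\big(G_i\hat x^i+\hat g^i\big),
\end{equation}
as an identity of power series in $z^{-1}$. The function $G_i/z$ is analytic on $|z|\ge\rho$ and equals $1/a_0^i$ at infinity. Therefore $d$ determines $x$ causally, one block at a time.

\emph{Step 1: an a priori bound.} Suppose that $\|x\|<\infty$, and write $Y=\oint t^2|\hat x|^2$. Fix a player $\ell$. Put $y=y^{(\ell)}$, $f_k=F(y_k)$ and $e^i=f^i-g^i$. Then $e^\ell=0$. For the other players $|e^i_k|\le|x_{k+1}-x_k|$, so $\|e^i\|^2\le Y$.

We have $\hat y^i=z\hat x^i$ for $i<\ell$ and $\hat y^i=\hat x^i$ for $i\ge\ell$. Thus
\[
\hat f^i=-\tilde G_i\hat y^i+\hat e^i+z\hat d^i,\qquad\tilde G_i\in\{G_i/z,\,G_i\}.
\]
In particular $|\hat f^i|^2\ge\frac12|G_i|^2|\hat y^i|^2-2|\hat e^i|^2-2|\hat d^i|^2$. We substitute these relations into Lemma~\ref{lem:mult} with the multiplier $M_\ell$. Using \eqref{eq:c1} and $\frac12|\hat x^i|^2\le|\hat y^i|^2\le|\hat x^i|^2$, we obtain
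\[
\sum_i\oint M_\ell\Big(\frac{R_i}2-V\Big)|\hat x^i|^2\le\sum_{i\ne\ell}\oint M_\ell\big(|\hat e^i||\hat x^i|+|\hat e^i|^2\big)+\oint M_\ell\big(|\hat d||\hat x|+|\hat d|^2\big).
\]
Each term of the sum on the right is at most $\oint M_\ell^2|\hat x^i|^2+5Y$. Summing over $\ell$ and using $\sum_{\ell\ne i}M_\ell^2\le(M-M_i)^2$ gives
\[
\sum_i\oint\Big[M\Big(\frac{R_i}2-V\Big)-(M-M_i)^2\Big]|\hat x^i|^2\le5n^2Y+4\|d\|\|x\|+4\|d\|^2 .
\]
The Lipschitz property along $y^{(i)}$ gives $\oint t^2|\hat g^i|^2\le Y$. By \eqref{eq:res} and $t\le2$,
\[
\sum_i\oint t^2|G_i|^2|\hat x^i|^2\le2nY+8\|d\|^2 .
\]
We add the last two inequalities and apply \eqref{eq:c2}. The result is $\pi_0\|x\|^2\le4\|d\|\|x\|+12\|d\|^2$, and hence
\begin{equation}\label{eq:gain}
\|x\|\le\frac6{\pi_0}\|d\| .
\end{equation}

\emph{Step 2: homotopy.} For $\nu\in[0,1]$, the operator $F^\nu=\nu F+(1-\nu)\mu\,\mathrm{Id}$ lies in the same class as $F$. Call $\nu$ \emph{stable} if, for $F^\nu$, $\|d\|<\infty$ implies $\|x\|<\infty$. The value $\nu=0$ is stable, because $z/(G_i+\mu)$ is analytic on $|z|\ge\rho$, including at infinity.

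If $\nu$ is stable, then by causality \eqref{eq:gain} holds for every $x$, with both norms truncated at any finite time. For a fixed $x$, changing $\nu$ to $\nu'$ changes the residual by at most $6\sqrt n\,|\nu-\nu'|\,\|x\|$ in the truncated norm. So if $|\nu-\nu'|\le\pi_0/(72\sqrt n)$, the truncated norms for $F^{\nu'}$ satisfy $\|x\|\le12\|d\|/\pi_0$, and $\nu'$ is stable. Finitely many such steps reach $\nu=1$.

\emph{Step 3: trajectories.} Extend a trajectory by zero to negative times. By \eqref{eq:rule} and \eqref{eq:res}, the residual $d^i$ eventually satisfies the linear recurrence with characteristic polynomial $B_i$. The roots of $B_i$ have modulus less than $\rho$, so $\|d\|<\infty$. Consequently $|x_k|\le\rho^k\|x\|\le6\rho^k\|d\|/\pi_0$.
\end{proof}

\subsection{Optimal Methods}

Let $N\ge1$ be an integer; the target complexity is $\kappa^{1+1/N}$. We make no attempt to optimize constants. Set
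\[
\Gamma=10^6n^2,\qquad r=(\Gamma\kappa)^{1/N},\qquad J=\lfloor N/2\rfloor,\qquad\tau_j=r^{2j-N},\qquad q_j=\tau_j/r .
\]
Then $\Gamma\tau_0=\mu$, and $r\ge8$ for large $\kappa$. Player $i$ is assigned a set of time scales $P_i\subseteq\{1,\dots,J\}$. She keeps one moving average $\bar x^{i,j}$ for each $j\in P_i$, and updates by
\begin{equation}\label{eq:method}
\bar x^{i,j}_{k+1}=(1-q_j)\bar x^{i,j}_k+q_jx^i_k,\qquad
x^i_{k+1}=\frac{\beta x^i_k+\Gamma\sum_{j\in P_i}\tau_j\bar x^{i,j}_{k+1}-g^i_k}{\beta+\Gamma\sum_{j\in P_i}\tau_j}.
\end{equation}
For a common rule, let $E'=m$ and $P_i'=\{1,\dots,E'-1\}$. For individual rules, let $E'=E$ and
\[
P_i'=\{1\le j\le E'-1:\ j\not\equiv i\pmod n\},
\]
so that the players take turns in skipping a time scale. In both cases $|P_i'|\le m-1$. For individual rules this follows from $|P_i'|\le\lceil(n-1)(E-1)/n\rceil$ and \eqref{eq:E}. We use three settings of the parameters:

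\begin{center}
\begin{tabular}{clccc}
\toprule
Case & Setting & $N$ & $\beta$ & $P_i$\\
\midrule
I & $\Co$, any $S$ and $T$ & $2E'$ & $\Gamma r$ & $P_i'$\\
II & $\Li$, $T>S$ & $2E'$ & $0$ & $P_i'\cup\{J\}$\\
III & $\Li$, $T=S$, common rule & $2S-1$ & $\Gamma r$ & $\{1,\dots,J\}$\\
\bottomrule
\end{tabular}
\end{center}

Note that $\tau_J=1$ in Cases I and II, and $\tau_J=1/r$ in Case III. The rule \eqref{eq:method} has
\begin{equation}\label{eq:G}
G_i=\beta s+z\,\Gamma\sum_{j\in P_i}\frac{\tau_js}{s+q_j}
=\beta_is+\Gamma\sum_{j\in P_i}(1-q_j)\frac{\tau_js}{s+q_j},\qquad\beta_i:=\beta+\Gamma\sum_{j\in P_i}\tau_j .
\end{equation}
Clearing the denominator $\prod_{j\in P_i}(s+q_j)$ puts the rule in the form \eqref{eq:rule}. It then uses $|P_i|+1$ gradients and $|P_i|+1$ iterates, or only $|P_i|$ iterates when $\beta=0$. So each case respects its memory budget, and the next theorem completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:lip}.

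\begin{theorem}\label{thm:upper}
In each of the three cases, the method \eqref{eq:method} has rate at most $1-\varepsilon$, where
\[
\varepsilon=\frac{\mu}{8\Gamma r(J+1)}=\Theta\big(\kappa^{-1-1/N}\big).
\]
If all averages are initialized at $x_0$, then $|x_k-x^*|\le C\kappa^3(1-\varepsilon)^k|x_0-x^*|$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:crit} with $\rho^2=1-2\varepsilon$, so that $\rho\le1-\varepsilon$.

\emph{The multipliers.} Let $H_0=\tau_0$, and let $H_j=\tau_j|s/(s+q_j)|^2$ for $1\le j\le J$. Define
\[
M_\ell=\sum_{j\equiv\ell\ (\mathrm{mod}\ n)}H_j,\qquad M=\sum_{j=0}^JH_j,\qquad R_i=\frac\Gamma4\sum_{j\in P_i\cup\{0,J\}}H_j .
\]
For $1\le j\le J$ we have $4\varepsilon\le q_j\le1/2$. By \eqref{eq:circle}, $\frac12(t^2+q_j^2)\le|s+q_j|^2\le t^2+q_j^2$. Hence
\begin{equation}\label{eq:H}
\tfrac12\tau_j\min\{1,t^2/q_j^2\}\le H_j\le2\tau_j\min\{1,t^2/q_j^2\}\qquad(1\le j\le J),
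\end{equation}
and $M\le4\tau_J\le4$.

\emph{Condition \eqref{eq:c1}.} By \eqref{eq:circle},
\[
\Re\frac{\tau_js}{s+q_j}=\tau_j\frac{(1-q_j/2)t^2-q_j\varepsilon}{|s+q_j|^2}\ge\frac34H_j-2r\varepsilon,\qquad
\Re\frac sz=\frac{t^2/2-\varepsilon}{\rho^2}\ge-2\varepsilon .
\]
Also $\beta_i\le\beta+2\Gamma\tau_J\le2\Gamma r$ and $2\Gamma r\varepsilon(J+1)=\mu/4$. The two forms in \eqref{eq:G} give
\begin{equation}\label{eq:re}
\Re\frac{G_i}z\ge\frac{3\Gamma}4\sum_{j\in P_i}H_j-\frac\mu4,\qquad
\Re G_i\ge\frac{3\Gamma}8\sum_{j\in P_i}H_j-\frac\mu4-\frac{\beta_it^2}2 .
\end{equation}
Since $\mu=\Gamma H_0$, this proves \eqref{eq:c1} in Cases II and III, with $V=(\beta+2\Gamma\tau_J)t^2/2$.

Next, $\Re\frac z{s+q_j}>\frac12$ whenever $|z|>1-q_j$. Taking the real part of $G_i/s$ therefore gives
\begin{equation}\label{eq:mod}
|G_i|\ge\Big(\beta+\frac\Gamma2\sum_{j\in P_i}\tau_j\Big)t\qquad\text{for all }|z|\ge\rho .
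\end{equation}
In Case I we have $H_J\le2r^2t^2$, and so
\[
\frac{|G_i|^2}4-\frac{\beta_it^2}2\ge\frac{\Gamma^2r^2t^2}4-\Gamma rt^2\ge\frac\Gamma4H_J .
\]
Thus \eqref{eq:c1} holds in Case I with $V=0$.

\emph{The root conditions.} We have $a_0^i=1/\beta_i$, and the nonzero roots of $B_i$ are the numbers $1-q_j<\rho$. By \eqref{eq:re} and the minimum principle, $\Re(G_i/z)\ge-\mu/4$ on all of $|z|\ge\rho$. Suppose that $G_i(z)=-\mu$ at such a point. Then \eqref{eq:mod} gives $t\le2\mu/\Gamma$, so $\Re(G_i/z)=-\mu\Re(1/z)<-\mu/2$. This is a contradiction.

\emph{Condition \eqref{eq:c2}.} Every index $j\not\equiv i\pmod n$ occurs in the sum that defines $R_i$. This has two consequences. The first is $M-M_i\le4R_i/\Gamma$, and so
\begin{equation}\label{eq:one}
(M-M_i)^2\le MR_i/8 .
\end{equation}
The second is
\begin{equation}\label{eq:two}
MR_i\ge\frac\Gamma{16}\min\{t,\tau_J\}^2 .
\end{equation}
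Indeed, if $J=0$ or $t\ge q_J$, then $H_J\ge\tau_J/2$, and \eqref{eq:two} follows from $MR_i\ge\Gamma H_J^2/4$. Otherwise let $j\ge0$ be the smallest index with $t\le q_{j+1}$. Since $\tau_j\tau_{j+1}=q_{j+1}^2$, the bounds \eqref{eq:H} give $H_jH_{j+1}\ge t^2/4$. At least one of $j$ and $j+1$ occurs in $R_i$, so $MR_i\ge\Gamma H_jH_{j+1}/4\ge\Gamma t^2/16$.

We now show that the left side of \eqref{eq:c2} is at least $MR_i/8$. By \eqref{eq:one} it suffices to prove
\begin{equation}\label{eq:goal}
MV+6n^2t^2\le MR_i/4+t^2|G_i|^2 .
\end{equation}
\begin{itemize}
\item In Case I we have $V=0$, $\tau_J=1$ and $t\le2$. So $MR_i\ge\Gamma t^2/64$ by \eqref{eq:two}, and \eqref{eq:goal} follows.

\item In Cases II and III, let $t\le1/(8r)$. Then \eqref{eq:two} gives $6n^2t^2\le MR_i/8$. In Case II, $V=\Gamma t^2$ and $R_i\ge\Gamma r^2t^2/8$. In Case III, $V\le\Gamma rt^2$ and $R_i\ge\frac\Gamma8\min\{1/r,r^3t^2\}$. In both cases $V\le R_i/8$, and \eqref{eq:goal} follows.

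\item In Cases II and III, let $t\ge1/(8r)$. In both cases $MV\le4\Gamma t^2$. In Case III, \eqref{eq:mod} gives $|G_i|\ge\Gamma/8$. In Case II we have $H_J\ge1/128$, so \eqref{eq:re} gives $|G_i|\ge\rho\Re(G_i/z)\ge\Gamma/400$. Since $(\Gamma/400)^2\ge4\Gamma+6n^2$, we again obtain \eqref{eq:goal}.
\end{itemize}
As $MR_i\ge\Gamma\tau_0^2/4$, condition \eqref{eq:c2} holds with $\pi_0=\mu^2/(32\Gamma)$. This proves the rate.

\emph{The prefactor.} If the averages start at $x_0$, the residual \eqref{eq:res} is
\[
d^i_0=\beta_ix^i_0+g^i_{-1},\qquad d^i_k=\Gamma\sum_{j\in P_i}\tau_j(1-q_j)^kx^i_0\quad(k\ge1),
\]
where $|g^i_{-1}|\le|x_0|$. Since $1-q_j\le\rho^2$, the sequence $(1-q_j)^k$ has norm at most $q_j^{-1/2}$. Hence $\|d\|\le Cr|x_0|\le C\kappa|x_0|$, and \eqref{eq:gain} gives the stated bound.
\end{proof}

\subsection{Min-Max Optimization}

Consider $\min_x\max_yf(x,y)$, where $f$ is $\mu$-strongly convex in $x$, is $\mu$-strongly concave in $y$, and has an $L$-Lipschitz gradient. Split each variable into two blocks. Update the blocks with a common rule in the order $x^1,y^1,x^2,y^2$, using the operator $(\nabla_xf,-\nabla_yf)$.

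\begin{corollary}\label{cor:minmax}
The optimal complexity of this scheme is $\Theta(\kappa^{1+1/(2S)})$ if $T>S$, and $\Theta(\kappa^{1+1/(2S-1)})$ if $T=S$.
\end{corollary}

\begin{proof}
The upper bounds are those of Theorem~\ref{thm:lip} with $n=4$.

For the lower bounds, every two-player game used in Section~\ref{sec:lower} has the form $F=\nabla\Phi+\I W$ on $\C^2$. Here $W$ is a Hermitian matrix with zero diagonal and norm at most one, $\Phi$ is $\mu$-strongly convex, and $\nabla\Phi(\I x)=\I\nabla\Phi(x)$. Let
\[
f(x,y)=\Phi(x)+\Re\langle x,Wy\rangle-\Phi(y).
\]
This function is $\mu$-strongly convex-strongly concave, and its gradient is $3$-Lipschitz. At $y=\I x$ we have
\[
\nabla_xf=\nabla\Phi(x)+Wy=F(x),\qquad-\nabla_yf=\nabla\Phi(y)-Wx=\I F(x).
\]
Since $W$ has zero diagonal, updating $x^j$ does not change the gradient of $y^j$. Hence every trajectory $x_k$ of the game yields the trajectory $(x_k,\I x_k)$ of the four-block scheme. All modes used in Section~\ref{sec:lower} therefore occur in min-max problems with condition number $3\kappa$, and the lower bounds carry over.
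\end{proof}

\section{Future Directions}

We have determined the optimal exponent of alternating historical methods on strongly monotone and co-coercive games, for every memory and every number of players. The following questions remain open.
\begin{itemize}
\item On Lipschitz games, what is the exponent when $T<S$, or when $T=S$ and the rules are individual? The lower bounds of Theorem~\ref{thm:main} apply, but we have no matching methods.
\item How much memory can be pooled when the players have very different budgets? The proof of \eqref{eq:two} requires that no player skips two consecutive time scales.
\item Do the upper bounds extend to constrained games? A projected version of \eqref{eq:method} is a natural candidate.
\item Does the hierarchy persist when the order of play is drawn at random in each round?
\end{itemize}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

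Let $\Xi=\Re\langle\hat f,\hat y\rangle-\frac12(\mu|\hat y|^2+\chi|\hat f|^2)$, which is integrable on the circle. Any two points satisfy
\[
\langle\Delta F,\Delta x\rangle\ge\tfrac12\big(\mu|\Delta x|^2+\chi|\Delta F|^2\big).
\]
We apply this to the pairs $(y_k,0)$ and $(y_k,y_{k-j})$, multiply by $\rho^{-2k}$, and sum over $k$. Parseval's identity gives
\[
\oint\Xi\ge0,\qquad\oint|1-z^{-j}|^2\,\Xi\ge0\quad(j\ge1).
\]
If $2\varepsilon<q<1$, then $1-q<\rho^2$, so the following series converges uniformly on the circle. By \eqref{eq:circle},
\[
\sum_{j\ge1}q(1-q)^{j-1}|1-z^{-j}|^2=1-2\Re\frac q{s+q}+\frac q{q-2\varepsilon}=\Big(1+\frac{q(1-q)}{q-2\varepsilon}\Big)\Big|\frac s{s+q}\Big|^2 .
\]
Hence $\oint|s/(s+q)|^2\,\Xi\ge0$, and the lemma follows by linearity.\qed

\subsection{Proof of Proposition~\ref{prop:ogd}(a)}\label{app:quad}

Write $F(x)=\mathbf Jx$, where the diagonal blocks $\mathbf J_{11}$ and $\mathbf J_{22}$ are symmetric. The dynamics are linear, so it suffices to bound every eigenvalue $z$ with $|z|\ge3/4$. For such $z$ there is a complex unit vector $x=(u,v)$ with
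\[
Gu+\mathbf J_{11}u+\mathbf J_{12}v=0,\qquad Gv+z\mathbf J_{21}u+\mathbf J_{22}v=0 .
\]
These equations give $|G|\le1+t$. On the other hand $|G|\ge0.3\,t/\eta$. So $t\le5\eta$ if $\eta\le1/20$.

Multiply the first equation by $u^*$ and the second by $v^*/z$, add them, and take real parts. Since $v^*\mathbf J_{22}v$ is real,
\[
|u|^2\Re G+|v|^2\Re(G/z)+\Re(x^*\mathbf Jx)+\big(\Re z^{-1}-1\big)\,v^*\mathbf J_{22}v=0 .
\]
Let $\nu=(|z|^2-1)/2$, so that $\Re s=\nu-t^2/2$. We have $\eta G=s-s^2+O(t^3)$ and $\eta G/z=s-2s^2+O(t^3)$. Moreover $\Re(-s^2)=t^2-2(\Re s)^2$ and $(\Re s)^2\le5\eta(|\nu|+t^2)$. Thus both $\Re G$ and $\Re(G/z)$ are at least
\[
\frac{\nu+t^2/2}{\eta}-O(|\nu|+t^2).
\]
Also $\Re z^{-1}-1=O(|\nu|+t^2)$ and $\Re(x^*\mathbf Jx)\ge\mu$. Therefore, for an absolute constant $C$,
\[
0\ge\mu+\frac{\nu+t^2/2}\eta-C(|\nu|+t^2).
\]
If $\eta\le1/(2C)$, this forces $\nu\le-2\eta\mu/3$. That is, $|z|^2\le1-4\eta\mu/3$.\qed

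\end{document}
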